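# Predictive Epoch-SGD and the Optimal Cost of Broadcasting Parameters in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic gradient descent (SGD), workers send gradients to a server and the server broadcasts parameters. To keep the optimal rate over $T$ iterations in dimension $d$, the gradients must use $\Omega(dT)$ bits. In this paper, we show that the parameters are polynomially cheaper. We propose Predictive Epoch-SGD (PESGD), which attains the optimal rates for convex and $L_2$-regularized convex problems, without smoothness, while broadcasting $O(d\sqrt T+T)$ bits in expectation over the whole run. We also prove a matching lower bound for arbitrary broadcast protocols. For $T\le cd$ and $B$ broadcast bits, the minimax error is $\Theta(\min\{1,\,1/\sqrt T+d/B\})$ in the convex case and the square of this in the regularized case. Accuracy $\varepsilon$ therefore costs $\Theta(d/\varepsilon)$ bits, against $d/\varepsilon^2$ for existing parameter compression methods. A restriction on $T$ is necessary: with quasi-polynomially many gradients, the optimal cost drops to $\Theta(d/\varepsilon^{2/3})$.

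## 1 Introduction

Training a model often amounts to minimizing an average loss
$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$
under a norm constraint or with weight decay. We consider convex losses that need not be smooth, such as the hinge loss. After $T$ stochastic gradients, SGD has error $O(1/\sqrt T)$. With weight decay, Epoch-SGD (Hazan and Kale, 2014) has error $O(1/T)$. Both rates are optimal. On a Parameter Server, every iteration sends a gradient up to the server and a parameter down to the workers.

The cost of the gradients is well understood. Unbiased quantization with $O(d)$ bits per gradient preserves the rate (Alistarh et al., 2017), and $\Omega(d)$ bits per gradient are necessary (Mayekar and Tyagi, 2020; Acharya et al., 2021).

Zhao, Gao and Li (2019) argued that the parameter is the better object to quantize. Their method QESGD combines Epoch-SGD with bit centering (De Sa et al., 2018), leaves the gradients exact, and compresses only the broadcast. Its analysis assumes smoothness and uses logarithmically many bits per coordinate in each iteration. Their work raises a basic question: are parameters intrinsically cheaper to communicate than gradients, and by how much?

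Later work on broadcast compression mostly concerns smooth losses (Philippenko and Dieuleveut, 2021; Gruntkowska et al., 2024). For nonsmooth losses, the guarantees of Sokolov and Richtárik (2024) and Yang et al. (2026) need order $d/\varepsilon^2$ communication for accuracy $\varepsilon$, as does uncompressed SGD. Parallel methods reduce the number of rounds to $\tilde O(d^{1/3}\varepsilon^{-2/3})$ (Bubeck et al., 2019; Carmon et al., 2023). At one vector per round they send about $d^{4/3}\varepsilon^{-2/3}$ numbers, which is no saving when $d\ge\varepsilon^{-4}$. The broadcast lower bounds of Gruntkowska et al. (2024) and Tyurin (2026) concern nonconvex problems and restricted compressors.

In this paper, we answer the question up to constant factors in high dimension. With $T\le cd$ gradients and $B$ broadcast bits, the normalized minimax error is
$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt T}+\frac dB\Big\}\Big)$$
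for constrained problems, and the square of this with weight decay (Corollary 9). Thus $\Theta(1/\sqrt T)$ bits per coordinate per iteration are necessary and sufficient for the full rate of SGD. The upper bound comes from a new method, PESGD, whose iterates are designed so that the workers can predict them. The lower bound holds even with exact gradients. We also show that the optimal cost becomes $\Theta(d\varepsilon^{-2/3})$ when gradients are plentiful (Theorems 11 and 12).

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_j(\cdot)$ for the $j$th largest singular value. Constants in $O,\Omega,\Theta$ are absolute, and $c>0$ denotes a sufficiently small absolute constant.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 2.** A query at $y$ returns a vector $g$, drawn with fresh randomness, such that $\mathbb Eg\in\partial f(y)$ and $\mathbb E\|g\|^2\le G^2$.

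In particular, $f$ is $G$-Lipschitz. The vector $g$ may be an average over workers that hold different data. We study the two problems
$$\min_{\|w\|\le R}f(w),\tag{1}$$
$$\min_{w\in\mathbb R^d}F(w):=f(w)+\frac\mu2\|w\|^2.\tag{2}$$
Let $w^*$ be the minimizer of (2) and $F^*=F(w^*)$. The *error* of a method is the expected suboptimality of its output.

**Definition.** A *$(T,B)$-protocol* has $T$ rounds. The server and the workers share randomness that is independent of the instance. In round $k$:

1. The server broadcasts a binary string from a prefix-free set determined by the earlier broadcasts and the shared randomness. This set may consist of the empty string.
2. The workers compute a query $y_k$ from the broadcasts so far and the shared randomness.
3. The server receives the answer $g_k$ exactly.

The expected total length of the broadcasts is at most $B$ on every instance. The output is any feasible point computed from the server's information.

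This is the architecture of QESGD, with arbitrary updates and encodings. As there, workers take no local optimization steps.

### 2.1 Quantization

We use a quantizer whose error is exactly Gaussian and whose cost depends on the quality of a prediction. The next lemma combines the greedy rejection sampler of Harsha et al. (2010) with the splitting idea of Flamich et al. (2020). We include its proof for completeness.

**Lemma 1.** *Suppose both sides know $\hat x$ and $\sigma>0$, and the server knows $x$. With a prefix-free message of expected length $O(1+\|x-\hat x\|^2/\sigma^2)$, they can agree on a vector $Q_\sigma(x;\hat x)$ with law $N(x,\sigma^2I)$.*

*Proof.* First let $\sigma=1$, $\hat x=0$ and $\|x\|\le1$. Let $\zeta_1,\zeta_2,\dots$ be shared independent standard Gaussian vectors. The likelihood ratio $r(\zeta)=e^{\langle x,\zeta\rangle-\|x\|^2/2}$ satisfies $\mathbb Er=1$ and $\mathbb Er^2\le e$. Define
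$$\ell_0=0,\qquad \pi_j=\mathbb E(r-\ell_j)_+,\qquad \ell_{j+1}=\ell_j+\pi_j.$$
The server inspects the vectors in order and accepts $\zeta_{j+1}$ with probability $\min\{1,(r(\zeta_{j+1})-\ell_j)_+/\pi_j\}$. Let $J$ be the first accepted index.

By induction, $\Pr(J>j)=\pi_j$, and on $\{J\le j\}$ the accepted vector has density $\min\{r,\ell_j\}$ with respect to $N(0,I)$. Since $\ell_j\ge j\pi_j$ and $\pi_j\le\mathbb Er^2/\ell_j$, we get $\pi_j\le\sqrt{e/j}$. Hence $\zeta_J\sim N(x,I)$ and $\mathbb E\log J=O(1)$. The server sends $J$ with the Elias code, which uses at most $2\log_2J+1$ bits.

In general, the server sends $L=1+\lfloor\|x-\hat x\|^2/\sigma^2\rfloor$ and runs this procedure $L$ times with mean $(x-\hat x)/(\sigma\sqrt L)$. The result is $\hat x$ plus $\sigma/\sqrt L$ times the sum of the accepted vectors. ∎

The numbers $\pi_j$ are one-dimensional Gaussian integrals. The tail bound on $J$ shows that, with high probability, the encoder inspects only polynomially many vectors.

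### 2.2 Epoch SGD and Motivation

Let $F_\sigma(x)=\mathbb EF(x+\sigma\zeta)$ for a standard Gaussian $\zeta$, and define $f_\sigma$ in the same way. A stochastic gradient of $F$ at $Q_\sigma(x;\hat x)$ is unbiased for $\nabla F_\sigma(x)$. So quantization acts as randomized smoothing (Duchi et al., 2012). This link was noted by Philippenko and Dieuleveut (2021) and Hegazy et al. (2024).

The link alone does not remove the cost $dT$, as an informal calculation shows. Take $G=R=1$. We can afford quantization noise of norm $T^{-1/2}$. An SGD iterate moves that far in each step, so Lemma 1 charges order $d$ bits per step.

The running average of the iterates is much more regular, with second differences of size $T^{-3/2}$. If the gradients behaved like white noise, extrapolation from the last $\sqrt T$ broadcasts would predict the average within $T^{-3/4}$. Each step would then cost $d/\sqrt T$ bits.

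Gradients can of course be correlated. We therefore add a momentum term that turns correlation into a decrease of the objective. The objective can decrease only so much in an epoch, and this bounds the total prediction error.

## 3 PESGD

PESGD is given in Algorithm 1. Epoch $t$ uses the parameters
$$\tau=4^{-t-2},\quad K=\frac{32}\tau,\quad \eta=\frac\tau\mu,\quad \sigma=\frac{\eta G}{\sqrt d},\quad \omega=\sqrt\tau,\quad \beta=\frac{\tau\eta}{\omega}.$$
We add a subscript $t$ when needed.

> **Algorithm 1: PESGD**
>
> Set $w_0=0$. For $t=0,\dots,N-1$:
>
> - Set $x_0=z_1=a_1=b_1=w_t$ and $m_1=0$.
> - For $k=1,\dots,K$:
>   1. Server: $x_k=(x_{k-1}+\tau z_k-\beta m_k)/(1+\tau)$.
>   2. Broadcast: $y_k=Q_\sigma(x_k;\hat x_k)$, where $\hat x_k=2a_k-b_k$.
>   3. Workers: return the stochastic gradient $g_k$ at $y_k$.
>   4. Server: $\gamma_k=g_k+\mu y_k$, $\ z_{k+1}=z_k-\eta\gamma_k$, $\ m_{k+1}=(1-\omega)m_k+\omega\gamma_k$.
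>   5. Both sides: $a_{k+1}=(1-\omega)a_k+\omega y_k$, $\ b_{k+1}=(1-\omega)b_k+\omega a_k$.
> - Both sides: $w_{t+1}=\frac1K\sum_{k=1}^Ky_k$.
>
> Output $w_N$.

The workers compute each new center $w_{t+1}$ themselves, so no full-precision vector is ever broadcast.

Querying at an average of the $z_k$ follows Cutkosky (2019). Adding a descent step resembles linear coupling (Allen-Zhu and Orecchia, 2017), and descent through momentum without smoothness is related to Cutkosky et al. (2023). The predictor $\hat x_k$ is double exponential smoothing (Brown, 1963).

## 4 Convergence analysis

Let $D_t=\mathbb EF(w_t)-F^*$. Within an epoch, let $\phi_k=\mathbb EF_\sigma(x_k)-F^*$. For a random sequence $r$, let $\|r\|_K^2=\sum_{k=1}^K\mathbb E\|r_k\|^2$. Convexity and the Lipschitz property give
$$0\le F_\sigma-F\le G\sigma\sqrt d+\tfrac\mu2\sigma^2d\le2\eta G^2.\tag{3}$$

Besides the recursions for $x,z,m$, the convergence proof uses only three facts:
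$$\mathbb E[\gamma_k\mid\text{past}]=\nabla F_\sigma(x_k),\qquad \mathbb E\|\gamma_k\|^2\le8G^2+4\mu\phi_k,\qquad D_{t+1}\le\frac1K\sum_{k=1}^K\phi_k.\tag{4}$$
The first holds because $y_k$ is conditionally $N(x_k,\sigma^2I)$. The third is Jensen's inequality. For the second, optimality gives $\mu\|w^*\|\le G$, so
$$\mathbb E[\|\gamma_k\|^2\mid y_k]\le(2G+\mu\|y_k-w^*\|)^2\le8G^2+4\mu(F(y_k)-F^*).$$

For use in Section 6, the next two lemmas allow any $\omega\in[\tau,1/2]$, with $\beta=\tau\eta/\omega$.

**Lemma 2.** *If (4) holds in every epoch, then $D_t\le232\eta_tG^2$ for all $t$. Moreover, in each epoch,*
$$\|m\|_K^2=O(G^2\omega/\tau),\qquad \|z-x\|_K^2=O(\eta^2G^2/\tau^2).$$

*Proof.* By convexity of $F_\sigma$, (3) and (4),
$$\phi_k-\phi_{k-1}\le\mathbb E\langle\gamma_k,x_k-x_{k-1}\rangle,\qquad \phi_k\le2\eta G^2+\mathbb E\langle\gamma_k,x_k-w^*\rangle.$$
Step 1 says that $x_k-x_{k-1}=\tau(z_k-x_k)-\beta m_k$. Adding $\tau$ times the second inequality to the first gives
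$$\phi_k-\phi_{k-1}+\tau\phi_k\le2\tau\eta G^2+\tau\mathbb E\langle\gamma_k,z_k-w^*\rangle-\beta\mathbb E\langle\gamma_k,m_k\rangle.$$
Expanding the squares in Step 4, we obtain
$$\tau\langle\gamma_k,z_k-w^*\rangle=\tfrac\mu2\big(\|z_k-w^*\|^2-\|z_{k+1}-w^*\|^2\big)+\tfrac{\tau\eta}2\|\gamma_k\|^2$$
and
$$\begin{aligned}-\beta\langle\gamma_k,m_k\rangle&=\tfrac\beta{2\omega}\big(\|m_k\|^2-\|m_{k+1}\|^2\big)-\beta\|m_k\|^2+\tfrac{\beta\omega}2\|\gamma_k-m_k\|^2\\&\le\tfrac\beta{2\omega}\big(\|m_k\|^2-\|m_{k+1}\|^2\big)-\tfrac\beta2\|m_k\|^2+\tau\eta\|\gamma_k\|^2.\end{aligned}$$
Define
$$\Phi_k=\phi_{k-1}+\tfrac\mu2\mathbb E\|z_k-w^*\|^2+\tfrac\beta{2\omega}\mathbb E\|m_k\|^2.$$
By (4), $\frac32\tau\eta\,\mathbb E\|\gamma_k\|^2\le12\tau\eta G^2+6\tau^2\phi_k$. Since $6\tau^2\le\tau/2$,
$$\Phi_{k+1}+\tfrac\tau2\phi_k+\tfrac\beta2\mathbb E\|m_k\|^2\le\Phi_k+14\tau\eta G^2.$$
Strong convexity and (3) give $\Phi_1\le2D_t+2\eta G^2$. As $\tau K=32$, for $0\le j\le K$ we have
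$$\Phi_{j+1}+\sum_{k=1}^j\Big(\tfrac\tau2\phi_k+\tfrac\beta2\mathbb E\|m_k\|^2\Big)\le2D_t+450\eta G^2.\tag{5}$$
Hence $D_{t+1}\le D_t/8+29\eta_tG^2$. Since $D_0\le G^2/(2\mu)=8\eta_0G^2$ and $\eta_{t+1}=\eta_t/4$, induction gives $D_t\le232\eta_tG^2$.

The right side of (5) is therefore $O(\eta G^2)$, which gives the bound on $m$. Finally, by strong convexity,
$$\mathbb E\|z_k-x_k\|^2\le\tfrac4\mu(\Phi_k+\Phi_{k+1})=O(\eta^2G^2/\tau).$$
Summing over $k$ finishes the proof. ∎

We now count bits. Subtract $w_t$ from $x,y,z,a,b,\hat x$, and extend all sequences by zero to $k\le0$. Define the operators
$$(\mathsf Sr)_k=r_{k-1},\qquad \mathsf M=\omega(I-(1-\omega)\mathsf S)^{-1},\qquad \mathsf A=\mathsf{SM}.$$
They commute and have norm at most one for $\|\cdot\|_K$. By their definitions and Steps 4 and 5,
$$I-\mathsf A=\omega^{-1}\mathsf M(I-\mathsf S),\qquad m=\mathsf A\gamma,\qquad \hat x=(2\mathsf A-\mathsf A^2)y.\tag{6}$$

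**Lemma 3.** *Suppose (4) holds in every epoch and Step 2 sends $y_k=Q_s(\tilde x_k;\hat x_k)$, where $s>0$ and $\tilde x$ is either $x$ or $\mathsf M^{-1}x$. Then the expected number of bits in an epoch is*
$$O\Big(\frac1\tau+\frac{d\omega}\tau+\frac{d\sigma^2\tau}{s^2\omega^3}\Big).$$

*Proof.* The updates read $(I-\mathsf S)z=-\eta\mathsf S\gamma$ and $(I-\mathsf S)x=\tau(z-x)-\beta m$. By (6),
$$(I-\mathsf A)z=-\frac\eta\omega m,\qquad (I-\mathsf A)x=\mathsf M\Big[\frac\tau\omega(z-x)-\frac\beta\omega m\Big].$$
Applying $\mathsf M^{-1}(I-\mathsf A)$ to the second identity gives
$$\mathsf M^{-1}(I-\mathsf A)^2x=-\frac\beta\omega m-\frac\tau\omega(I-\mathsf A)x-\frac\beta\omega(I-\mathsf A)m.$$
Since $\tau\le\omega$, both choices of $\tilde x$ satisfy
$$\|(I-\mathsf A)^2\tilde x\|_K\le\frac{4\beta}\omega\|m\|_K+\frac{\tau^2}{\omega^2}\|z-x\|_K.$$
By Lemma 2, the square of the right side is $O(\eta^2G^2\tau/\omega^3)=O(d\sigma^2\tau/\omega^3)$.

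The errors $\xi_k=y_k-\tilde x_k$ are independent $N(0,s^2I)$ vectors. The squared weights of $\mathsf A$ sum to at most $\omega$, so $\|\mathsf A\xi\|_K^2\le K\omega ds^2$. By (6),
$$\tilde x-\hat x=(I-\mathsf A)^2\tilde x-(2I-\mathsf A)\mathsf A\xi.$$
Lemma 1 charges $O(K+\|\tilde x-\hat x\|_K^2/s^2)$ bits, which is the stated bound. ∎

**Theorem 4.** *Under Assumptions 1 and 2, PESGD with $N$ epochs uses at most $171\cdot4^N$ queries and $O(d2^N+4^N)$ expected broadcast bits, and*
$$\mathbb EF(w_N)-F^*\le\frac{15G^2}{\mu4^N}.$$

*Proof.* The error bound is Lemma 2. Epoch $t$ makes $512\cdot4^t$ queries. By Lemma 3 with $s=\sigma$ and $\omega=\sqrt\tau$, it uses $O(4^t+d2^t)$ bits. Both sums are geometric. ∎

**Corollary 5.** *For all $d$ and $T$, there are $(T,O(d\sqrt T+T))$-protocols with error $O(GR/\sqrt T)$ for (1) and $O(G^2/(\mu T))$ for (2).*

*Proof.* Take as many epochs as $T$ permits. This handles (2).

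For (1), let $\tilde f(w)=f(w)+G(\|w\|-R)_+$. The server can add the subgradient of the penalty itself, so Assumption 2 holds for $\tilde f$ with $2G$. Run PESGD on $\tilde f$ with $\mu=G/(R2^N)$, and project $w_N$ onto the ball. The projected point has $f$-value at most $\tilde f(w_N)$. Its error is thus at most $60G^2/(\mu4^N)+\mu R^2/2=O(GR2^{-N})$. ∎

The proofs use only the mean and second moment of $g_k$. So the workers may also quantize their gradients to $O(d)$ bits as in Alistarh et al. (2017), at a constant-factor loss.

## 5 Lower bound

The hard instances are built from a Wishart matrix. Known lower bounds for linear regression and linear systems count matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026). Here the protocol has more than enough products, and we must bound the information in its queries.

We describe its progress by a strictly triangular matrix. A short broadcast forces this matrix to have few large singular values. The next lemma shows that its powers then decay as if it had small dimension.

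**Lemma 6.** *Let $C$ be a real nilpotent matrix with $\|C\|\le14$ and $s_{k+1}(C)\le1/8$, where $k\ge1$. Then $\|C^j\|\le2^{21k-j}$ for all $j\ge0$.*

*Proof.* Write $C=C_0+PQ^\top$, where $P$ and $Q$ have $k$ columns, $\|C_0\|\le1/8$, $\|P\|\le14$ and $\|Q\|\le1$. For complex $|\zeta|\le4$, let
$$\Gamma(\zeta)=(I-\zeta C_0)^{-1},\qquad W(\zeta)=I_k-\zeta Q^\top\Gamma(\zeta)P.$$
Then $\|\Gamma\|\le2$ and $\|W\|\le\Lambda:=113$. Nilpotency gives
$$1=\det(I-\zeta C)=\det(I-\zeta C_0)\det W(\zeta).$$
So $\det W$ has no zero, and $k\ln\Lambda-\ln|\det W|$ is a nonnegative harmonic function on the disk. Its value at $0$ is $k\ln\Lambda$. By Harnack's inequality, it is at most $3k\ln\Lambda$ on $|\zeta|=2$.

On that circle, therefore, $|\det W|\ge\Lambda^{-2k}$ and $\|W^{-1}\|\le\Lambda^{k-1}/|\det W|\le\Lambda^{3k-1}$. The Woodbury identity gives
$$\|(I-\zeta C)^{-1}\|=\|\Gamma+\zeta\Gamma PW^{-1}Q^\top\Gamma\|\le2+112\Lambda^{3k-1}\le2^{21k}.$$
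Now apply Cauchy's estimate to $(I-\zeta C)^{-1}=\sum_j\zeta^jC^j$. ∎

Next we expose a Gaussian matrix one direction at a time, in the manner of Braverman et al. (2020). Let $X\in\mathbb R^{d\times(d+1)}$ have independent standard normal entries. For $s\le m\le d/2$, define the following objects recursively, starting from the trivial $\sigma$-field $\mathcal F_0$.

- The vector $u_s$ is any $\mathcal F_{s-1}$-measurable unit vector orthogonal to $u_1,\dots,u_{s-1}$.
- The component of $X^\top u_s$ orthogonal to $r_1,\dots,r_{s-1}$ is $\delta_sr_s$, with $\delta_s>0$ and $\|r_s\|=1$.
- The vector $h_s$ is $Xr_s-\delta_su_s$.
- The $\sigma$-field $\mathcal F_s$ is generated by $X^\top u_j$ and $Xr_j$ for $j\le s$.

**Lemma 7.** *Given $\mathcal F_{s-1}$, we have $\delta_s^2\sim\chi^2_{d-s+2}$, and $h_s$ is an independent standard Gaussian vector in $\{u_1,\dots,u_s\}^\perp$. Moreover, $XX^\top u_s$ is $\mathcal F_s$-measurable.*

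*Proof.* We show by induction that, given $\mathcal F_{s-1}$, the block of $X$ between $\{u_1,\dots,u_{s-1}\}^\perp$ and $\{r_1,\dots,r_{s-1}\}^\perp$ is standard Gaussian. Its row in direction $u_s$ is $\delta_sr_s$, which gives the law of $\delta_s$. The other rows are independent of this row. Since $\langle u_j,Xr_s\rangle=0$ for $j<s$, their column in direction $r_s$ is $h_s$. The remaining block is independent of both, which closes the induction.

The last claim holds because $X^\top u_s\in\operatorname{span}(r_1,\dots,r_s)$. ∎

**Theorem 8.** *Let $1\le T\le cd$ and $B\le cd^{3/2}$. For every $(T,B)$-protocol there is a convex $G$-Lipschitz function, with an exact subgradient oracle, on which the error is*
$$\Omega\Big(GR\,\frac d{d+B}\Big)\ \text{ for (1)},\qquad \Omega\Big(\frac{G^2}\mu\Big(\frac d{d+B}\Big)^2\Big)\ \text{ for (2)}.$$

*Proof.* Since $d\ge1/c$, probabilities that are $o(1)$ as $d\to\infty$ can be made as small as we like. Set
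$$k=\lceil4096(1+10B/d)\rceil,\qquad \lambda=\frac1{34\sqrt k},\qquad f(w)=\frac G4\Big(\frac{\|X^\top w\|}{\sqrt d}-\lambda\langle e_1,w\rangle\Big).$$
Call $X$ *valid* if $\|X\|\le3\sqrt d$. This has probability $1-o(1)$ and makes $f$ $G$-Lipschitz. The oracle returns the gradient, or $-G\lambda e_1/4$ at the origin. Its answer at $y$ is determined by $y$ and $XX^\top y$. We show that $f$ has substantially negative values, whereas the output $\hat w$ usually has $f(\hat w)\ge0$.

*Step 1: a good point exists.* Use Lemma 7 with $u_1=e_1$ and $u_{s+1}=-h_s/\|h_s\|$. Let $L=400/\lambda^2$. This is an integer, and $L^2\le d$ by the bound on $B$. Put $\alpha_s=1-(s-1)/L$ and $w=\sum_{s\le L}\alpha_su_s$. Then $\langle e_1,w\rangle=1$, $\|w\|\le\sqrt L$, and
$$\|X^\top w\|^2=\sum_{s\le L}\Big(\frac{\delta_s}L+(\delta_s-\|h_s\|)\alpha_{s+1}\Big)^2.$$
The variables $\delta_s$ and $\|h_s\|$ are independent chi variables. Their variances are at most one, and their means differ by at most one. Hence
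$$\frac{\mathbb E\|X^\top w\|^2}d\le\frac{2(d+1)}{dL}+\frac{6L}d\le\frac9L.$$
With probability at least $0.9$, we thus have $\|X^\top w\|/\sqrt d\le10/\sqrt L=\lambda/2$. In that case, by positive homogeneity,
$$\min_{\|u\|=1}f(u)\le-G\lambda^2/160.\tag{7}$$

*Step 2: the triangular matrix.* Fix all the randomness of the protocol, and let $m=T+2$. Now define $u_1,\dots,u_m$ by applying Gram–Schmidt to $e_1,y_1,\dots,y_T,\hat w$. When a vector is already in the current span, choose the next $u_s$ by a fixed rule. By the last claim of Lemma 7, each $u_s$ is $\mathcal F_{s-1}$-measurable, so the lemma applies to this sequence too. Let
$$U=[u_1\cdots u_m],\qquad H=[h_1\cdots h_m],\qquad C=-U^\top H\operatorname{diag}(1/\delta_s).$$
The matrix $C$ is strictly lower triangular. Write $\hat w=U\alpha$. Then
$$X^\top\hat w=\sum_s\delta_s\big((I-C)^\top\alpha\big)_s\,r_s,\qquad \langle e_1,\hat w\rangle=\big\langle(I-C)^{-1}e_1,(I-C)^\top\alpha\big\rangle.$$
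With probability $1-o(1)$, all $\delta_s\ge\sqrt d/2$. In that case
$$\langle e_1,\hat w\rangle\le2\|(I-C)^{-1}e_1\|\cdot\frac{\|X^\top\hat w\|}{\sqrt d}.\tag{8}$$

*Step 3: the low powers of $C$.* Let $p^{(J)}=\sum_{j<J}C^je_1$. Its $s$th coordinate depends only on the leading $s\times s$ block of $C$, so it is $\mathcal F_{s-1}$-measurable. By Lemma 7, the vector $h_s/\delta_s$ has conditional mean zero. Its conditional mean squared norm is $(d-s)\,\mathbb E[1/\chi^2_{d-s+2}]=1$. By orthogonality of martingale increments,
$$\mathbb E\|Cp^{(J)}\|^2\le\mathbb E\Big\|\sum_sp^{(J)}_s\frac{h_s}{\delta_s}\Big\|^2=\mathbb E\|p^{(J)}\|^2.$$
We have $p^{(J+1)}=e_1+Cp^{(J)}$, and these two summands are orthogonal. Hence $\mathbb E\|p^{(J)}\|^2\le J$. With probability at least $0.9$,
$$\|p^{(21k)}\|\le\sqrt{210k}.\tag{9}$$

*Step 4: the high powers of $C$.* By Lemma 7, every fixed matrix $Z$ satisfies $\mathbb Ee^{\langle Z,H\rangle}\le e^{\|Z\|_F^2/2}$. Fix $V\in\mathbb R^{d\times(m-1)}$ with orthonormal columns. Then
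$$\sum_{i\le k}s_i(V^\top H)=\max_{P,Q}\,\langle VPQ^\top,H\rangle,$$
where $P$ and $Q$ range over matrices with $k$ columns and operator norm at most one. Each of these two balls has a $1/4$-net with at most $9^{mk}$ points. Restricting to the nets loses at most a factor of two. Since $\|VPQ^\top\|_F^2\le k$,
$$\Pr\big(s_k(V^\top H)>\sqrt d/16\big)\le81^{mk}e^{-kd/2048}\le e^{-kd/4096}\le e^{-10B-d}.$$
The same argument with nets of vectors gives $\Pr(\|H\|>7\sqrt d)\le9^{d+m}e^{-49d/8}=o(1)$.

The concatenated broadcasts determine $[u_1\cdots u_{m-1}]$, and there are at most $2^{10B+1}$ strings of length at most $10B$. Take a union bound over the corresponding matrices $V$. Adding the row $u_m^\top H$ shifts the singular values by at most one index. So, outside an event of probability $o(1)$, a broadcast length of at most $10B$ implies
$$\|C\|\le14,\qquad s_{k+1}(C)\le1/8.$$
Lemma 6 then gives
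$$\sum_{j\ge21k}\|C^j\|\le2.\tag{10}$$

*Step 5: conclusion.* The estimates above hold for each value of the protocol's randomness, so we may average over it. By Markov's inequality, the probability that $X$ is valid and more than $10B$ bits are sent is at most $0.1$. Thus, with probability at least $1/2$, $X$ is valid and (7)–(10) all hold.

On this event, $\|(I-C)^{-1}e_1\|\le\sqrt{210k}+2\le17\sqrt k$, and (8) gives $f(\hat w)\ge0$. By (7), the suboptimality is at least $RG\lambda^2/160$ for (1) and $(G\lambda^2/160)^2/(2\mu)$ for (2). Some valid $X$ therefore gives at least half of this error in expectation. Finally, $\lambda^2=\Theta(d/(d+B))$. ∎

**Corollary 9.** *Let $1\le T\le cd$ and $B>0$, and put $\varrho=\min\{1,\,1/\sqrt T+d/B\}$. The minimax error of $(T,B)$-protocols is $\Theta(GR\varrho)$ for (1) and $\Theta(G^2\varrho^2/\mu)$ for (2).*

*Proof.* For the upper bounds, use Theorem 4 and the reduction in Corollary 5 with the largest $N\ge0$ allowed by both budgets. Since $4^N\le T\le d$, the cost is $O(d2^N)$ bits, and it is zero for $N=0$. Hence $2^{-N}=O(\varrho)$.

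The term $1/\sqrt T$ in the lower bounds is classical (Nemirovski and Yudin, 1983). It follows from $f(w)=\pm G\langle e_1,w\rangle/(4\sqrt T)$ with answers in $\{\pm Ge_1\}$, since $T$ answers cannot identify the sign with probability above $3/4$. Theorem 8 supplies the other term when $B\le cd^{3/2}$. For larger $B$, we have $d/B=O(1/\sqrt T)$. ∎

## 6 Trading gradients for bits

We now allow many more than $d$ queries, and ask for error $\varepsilon GR$ in (1). Throughout this section, $d^{-1/4}\le\varepsilon\le c$.

PESGD needs fresh quantization noise at every step to keep its gradients unbiased. Extra queries let the server remove the effect of the noise almost entirely. The noise can then persist over many steps, which is cheaper.

**Lemma 10.** *Fix $x$, $\sigma>0$, $0<\theta\le1/16$ and an integer $1\le p\le d$. Let $a,b_1,\dots,b_L$ be independent standard Gaussian vectors, and let $g_i$ be the answer at $x+\sigma(\sqrt\theta\,a+\sqrt{1-\theta}\,b_i)$. From $a$, the $b_i$ and the $g_i$, one can compute $\hat g$ with*
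$$\mathbb E\|\hat g-\nabla f_\sigma(x)\|^2\le\big(\theta^{p/2}+d^{O(p)}/L\big)G^2.$$

*Proof.* Let $\psi(\zeta)=\nabla f(x+\sigma\zeta)$, which is defined almost everywhere and bounded by $G$. Let $\psi=\sum_j\psi_j$ be its Hermite decomposition, so that $\psi_0=\nabla f_\sigma(x)$. Mehler's formula gives
$$\Psi(a):=\mathbb E_b\,\psi(\sqrt\theta\,a+\sqrt{1-\theta}\,b)=\sum_j\theta^{j/2}\psi_j(a).$$
The operator $\mathcal L=\langle a,\nabla\rangle-\Delta$ satisfies $\mathcal L\psi_j=j\psi_j$. Hence
$$\prod_{i=1}^p\Big(I-\frac{\mathcal L}i\Big)\Psi=\psi_0+(-1)^p\sum_{j>p}\binom{j-1}p\theta^{j/2}\psi_j.\tag{11}$$
By orthogonality, the last sum has mean squared norm at most $(4\theta)^pG^2\le\theta^{p/2}G^2$.

It remains to estimate the left side of (11). Let $\kappa=\sqrt{\theta/(1-\theta)}\le1$. For a polynomial $W(a,b)$, Gaussian integration by parts gives
$$\partial_{a_l}\mathbb E_b[W\psi]=\mathbb E_b\big[(\partial_{a_l}W+\kappa b_lW-\kappa\,\partial_{b_l}W)\psi\big],$$
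where $l$ indexes coordinates and $\psi$ is evaluated at $\sqrt\theta\,a+\sqrt{1-\theta}\,b$. So the left side of (11) equals $\mathbb E_b[W\psi]$ for a polynomial $W$ of degree at most $2p$ that does not depend on $f$.

Each factor in (11) multiplies the sum of the absolute coefficients of $W$ by $O(dp^2)$. Each monomial has $L^2$ norm at most $(4p)^p$. Hence $\mathbb EW^2\le d^{O(p)}$, and $\hat g=\frac1L\sum_iW(a,b_i)g_i$ has the stated error. ∎

**Theorem 11.** *For every $\theta\in[\varepsilon,1/16]$, error $\varepsilon GR$ in (1) is attainable with*
$$T=d^{O(\log d/\log(1/\theta))},\qquad B=O\big(d\,\theta^{-1/3}\varepsilon^{-2/3}\big).$$

*Proof.* It suffices to reach error $O(\varepsilon GR)$. Use the reduction in Corollary 5 with $2^N=\Theta(1/\varepsilon)$, and write $f$ for the penalized loss. Set the parameters of Section 3 with $3G$ in place of $G$, but take
$$\omega=\min\{1/2,(\tau^2/\theta)^{1/3}\},\qquad s^2=\theta\sigma^2/\omega.$$
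In Step 2, send $y_k=Q_s((\mathsf M^{-1}x)_k;\hat x_k)$. The workers then know
$$(\mathsf My)_k=x_k+(\mathsf M\xi)_k,\qquad (\mathsf M\xi)_k\sim N(0,\theta_k\sigma^2I),$$
where $\theta_k$ is deterministic and $0<\theta_k\le\theta$.

With no further broadcast, they make $L$ queries at $(\mathsf My)_k$ plus shared independent $N(0,(1-\theta_k)\sigma^2I)$ vectors. The server forms the estimate $\hat g_k$ of Lemma 10 and uses
$$\gamma_k=\hat g_k+\nu_k+\mu x_k,$$
with fresh $\nu_k\sim N(0,G^2I/d)$. The next center $w_{t+1}$ is the average of the points $(\mathsf My)_k$.

Consider an *ideal run*, in which $\nabla f_\sigma(x_k)$ replaces $\hat g_k$ in $\gamma_k$. Given the start of an epoch, $x$ is then a function of $\nu$ and is independent of $\xi$. The first two facts in (4) follow as before, using $F\le F_\sigma$. The third holds because $\mathbb EF((\mathsf My)_k)\le\mathbb EF_\sigma(x_k)$. So the ideal run has error $O(\varepsilon GR)$. By Lemma 3, its expected number of bits is at most
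$$B_0=\sum_{t<N}O\Big(\frac1{\tau_t}+\frac d{(\theta\tau_t)^{1/3}}+\frac{d\tau_t}\theta\Big)=O\big(d\,\theta^{-1/3}\varepsilon^{-2/3}\big),$$
where we used $\theta\ge\varepsilon\ge d^{-1/4}$.

Take $p=\lceil6\ln d/\ln(1/\theta)\rceil$ and $L=d^{O(p)}$. In the ideal run, independence and Lemma 10 give
$$\mathbb E\|\hat g_k-\nabla f_\sigma(x_k)\|=O(Gd^{-3/2}).$$
Couple the real and ideal runs step by step. While they agree, the two conditional Gaussian laws of $\gamma_k$ have total variation distance at most $\sqrt d\,\|\hat g_k-\nabla f_\sigma(x_k)\|/G$. There are $O(\varepsilon^{-2})$ steps, so the runs differ with probability $O(1/(d\varepsilon^2))=O(\varepsilon)$.

Finally, let the server stop and output $0$ if its next message would take the total above $B_0/\varepsilon$ bits. This needs one flag bit per step and happens with probability $O(\varepsilon)$. Suboptimality on the ball is at most $2GR$. The real run therefore has error $O(\varepsilon GR)$ and expected cost $O(B_0)$. ∎

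The matching lower bound adapts the hard function that Marsden et al. (2022) introduced for memory lower bounds. It hides a function of Nemirovski (1994) behind a random subspace.

**Theorem 12.** *Every $(T,B)$-protocol with $T\le e^{\sqrt d}$ and worst-case error at most $\varepsilon GR$ for (1) has $B=\Omega(d\varepsilon^{-2/3})$.*

*Proof.* By scaling, let $R=1$ and $G=2$. Set
$$k=\lfloor(10^5\varepsilon)^{-2/3}\rfloor,\qquad \alpha=\frac1{8k^{3/2}},\qquad \lambda=\frac1{256k}.$$
Then $2\le k\le d^{1/6}$ and $d\alpha^2\ge10^8\sqrt d$. Let $A\in\mathbb R^{\lfloor d/2\rfloor\times d}$ and $v_1,\dots,v_k\in\mathbb R^d$ have independent $N(0,1/d)$ entries. Define
$$f(w)=\max\Big\{\|Aw\|-\frac\lambda{\sqrt k},\ \ \|w\|-2,\ \ \lambda\max_{j\le k}(\langle v_j,w\rangle-j\alpha)\Big\}.$$
The oracle returns a fixed subgradient of the first maximal term.

Let $w^\circ$ be the projection of $-k^{-1/2}\sum_jv_j$ onto $\ker A$. By Gaussian concentration, with probability $1-o(1)$ we have, for all $j$,
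$$\|A\|\le2,\qquad \|v_j\|\le2,\qquad \|w^\circ\|\le1,\qquad \langle v_j,w^\circ\rangle\le-\frac1{3\sqrt k}.$$
Then $f$ is $2$-Lipschitz and $f(w^\circ)\le-\lambda/(3\sqrt k)$.

Fix the protocol's randomness, and run it against a staged oracle that starts in stage $1$. In stage $i$, this oracle omits the terms with $j>i$. If $i<k$ and a query $y$ satisfies
$$\|y\|\le2,\qquad \|Ay\|\le\lambda/\sqrt k,\qquad \langle v_i,y\rangle\le-\alpha/2,\tag{12}$$
then the oracle records $q_i=y$ and moves to stage $i+1$ before answering.

Whatever is issued in stages up to $i$ is independent of $v_{i+1},\dots,v_k$. Gaussian tails and a union bound show that the following hold with probability $1-o(1)$.

- Every query or output $y$ issued in stage $i$ has $|\langle v_j,y\rangle|\le\alpha\|y\|/4$ for all $j>i$.
- The projection of $v_i$ onto $\operatorname{span}(q_1,\dots,q_{i-1})$ has norm at most $\alpha/8$.

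By the first property, the staged oracle agrees with the true one. Indeed, if $\|y\|>2$, then $\|y\|-2$ exceeds every omitted term. If $\|y\|\le2$, an omitted term $j$ is at most $\lambda(\alpha/2-j\alpha)<0$. It is exceeded by the first term if the second condition of (12) fails, and by term $i$ if the third fails. If (12) holds, term $i+1$ is at least every later term.

If the run ends before stage $k$, the output has $f(\hat w)\ge-2\lambda k\alpha=-\lambda/(4\sqrt k)$. Its suboptimality is then at least $\lambda/(12\sqrt k)\ge32\varepsilon$.

Otherwise, $q_1,\dots,q_{k-1}$ exist. By (12) and the second property, each $q_i$ is at distance at least $\alpha/8$ from the span of its predecessors. Consider any *fixed* tuple with these distances. Given $Aq_1,\dots,Aq_{i-1}$, the vector $Aq_i$ is an isotropic Gaussian with coordinate variance at least $\alpha^2/(64d)$. A centered ball has the largest Gaussian measure among its translates, and $\lambda/\sqrt k=\alpha/32$. Hence
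$$\Pr\big(\|Aq_i\|\le\lambda/\sqrt k\ \text{ for all }i<k\big)\le\Pr\big(\chi^2_{\lfloor d/2\rfloor}\le d/16\big)^{k-1}=e^{-\Omega(kd)}.$$
Broadcasts of total length at most $10B$ produce at most $2^{10B+1}T^k$ tuples of queries. If $B\le ckd$, a union bound shows that reaching stage $k$ with such a broadcast has probability $o(1)$.

By Markov's inequality, the probability that $f$ is $2$-Lipschitz and the broadcast is longer is at most $0.1$. So some $2$-Lipschitz instance has error at least $16\varepsilon>\varepsilon GR$, a contradiction. ∎

With $\theta=1/16$, Theorems 11 and 12 show that the optimal cost is $\Theta(d\varepsilon^{-2/3})$ for every query budget from $d^{O(\log d)}$ to $e^{\sqrt d}$. Polynomially many queries already break the $d/\varepsilon$ bound. For example, $\varepsilon=d^{-1/4}$ and $\theta=\sqrt\varepsilon$ give $O(d\varepsilon^{-5/6})$ bits.

## 7 Conclusion

We have determined the minimax rate of high-dimensional stochastic convex optimization under a broadcast budget. At the optimal statistical rate, parameters cost $\Theta(d\sqrt T)$ bits while gradients cost $\Theta(dT)$. This gives a sharp form of the idea behind QESGD, that parameters are the better object to quantize.

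The results concern expected message length with shared randomness, and we have not optimized constants or run experiments. The exact cost remains open for query budgets between $cd$ and $d^{O(\log d)}$, and for workers that take local steps.
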